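# Byzantine-resilient Hierarchical Social Learning with Few Representatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical social learning, a parameter server connects sub-networks of agents through representatives of its own choosing, and these contacts are expensive. One representative per sub-network suffices against packet drops. Against Byzantine agents, the existing algorithm eventually makes every agent a representative. We ask how many are needed.

Consider $N$ agents on bidirectional links with maximum degree $\Delta$, at most $F$ of them Byzantine. Let $\tau_k$ be the least size of a set that meets every group of agents with at most $k$ outside neighbors. We give a deterministic algorithm, without signatures, under which all normal agents learn the truth almost surely and the server only ever contacts $\tau_F+O(\Delta+\log N+F^2\log 2F)$ agents. The implied constant is absolute.

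Conversely, every network requires $\tau_F-2F-1$ representatives, and the terms $\Delta$ and $\log N$ are both unavoidable. Representatives chosen in advance must number at least $\tau_{2F}-2F-1$. For fixed $F$, adaptive choice therefore lowers the cost on ring-like networks from $N-O(1)$ to $\Theta(\log N)$.

## I. Introduction

In social learning, agents with partially informative signals cooperate to identify an unknown hypothesis. Fully distributed Byzantine-resilient rules [2], [3] need dense networks: an agent that cannot separate two hypotheses needs $2F+1$ neighbors. Mclaughlin, Ding, Erdogmus, and Su [1] add a parameter server (PS), which may contact any agent but should do so sparingly. Their algorithm for packet-dropping links uses one fixed representative per sub-network. Their Byzantine-resilient algorithm draws fresh representatives at every fusion, and agents in poorly connected sub-networks update only when drawn. All $N$ agents thus end up needing a link to the PS. We ask how few agents the PS can talk to over the entire execution.

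For fixed links, the relevant limits are classical. Reliable communication requires connectivity $2F+1$ without signatures [4]. Connectivity $F+1$ suffices to detect faults [5], and it suffices to communicate if signatures are available. Chotkan et al. [6] extend these conditions to trusted nodes whose links are fixed. The PS of [1] has a further power, since it can choose its links after seeing the attack. To our knowledge this power has not been quantified. We show that it lowers the requirement from $2F+1$ to $F+1$ at a small additive cost.

Our PS records pairs of agents with conflicting reports, as in dispute control [7]. It finds such pairs by binary search, as in fault localization [8] and in the learning of graph cuts [9], [10]. Used directly, binary search costs $\log N$ contacts for each Byzantine agent. The main technical task is to pay this cost only once.

**Contributions.** We prove upper and lower bounds.

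- We give an algorithm with $\tau_F+O(\Delta+\log N+F^2\log 2F)$ representatives, for any number of hypotheses and under the weakest possible identifiability condition (Theorem 2). For $M$ sub-networks that are $(F+1)$-connected, $\tau_F=M(F+1)$.
- We show that $\tau_F-2F-1$ representatives are necessary on every network, and $\tau_{2F}-2F-1$ if they are chosen in advance (Theorem 3). We also give networks with $\tau_F=F+1$ that require $\Omega(\Delta+\log N)$ representatives (Theorem 4). The overhead of our algorithm is thus optimal in the worst case, up to an absolute constant factor and an additive term depending only on $F$.

## II. System and Threat Models

### A. System Model

The agents form an undirected graph $G=(V,E)$ with $N$ vertices and maximum degree $\Delta\ge1$. Its components are the sub-networks. Everyone knows $G$, and neighbors exchange messages in synchronous rounds.

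The PS is trusted. In any round it may *contact* any agents, sending each a message and receiving a reply. An agent that is contacted at least once is a *representative*. The cost of an execution is $|R|$, where $R$ is the set of representatives over the infinite time horizon. Logarithms are to base 2.

For $U\subseteq V$, let $\partial U$ be the set of agents outside $U$ with a neighbor in $U$.

**Definition 1.** A *$k$-anchor set* is a set of agents that meets every nonempty $U$ with $|\partial U|\le k$. Its least possible size is $\tau_k$.

Finding such a set is known as source location [11]. In an $(F+1)$-connected sub-network, any $F+1$ agents form a smallest $F$-anchor set. On the other hand, $\tau_{2F}=N$ whenever $\Delta\le 2F$.

Fix an $F$-anchor set $R_0$ of size $\tau_F$. By definition,

$$U\neq\emptyset,\quad U\cap R_0=\emptyset\quad\Longrightarrow\quad|\partial U|\ge F+1.\tag{1}$$

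At most $2F\Delta$ edges leave a set $Y$ of at most $2F$ agents. Hence (1) gives

$$|Y|\le2F\quad\Longrightarrow\quad\text{fewer than }2\Delta\text{ components of }G-Y\text{ avoid }R_0.\tag{2}$$

### B. Threat Model

An adversary controls a fixed unknown set $A$ of at most $F$ agents, where $F\ge1$ is known. The other agents are *normal*. The adversary sees all signals, coin flips, and messages. Byzantine agents may send arbitrary and inconsistent messages to their neighbors and to the PS. Missing or malformed messages are replaced by default values.

A receiver knows who sent it a message, but there are no transferable signatures. This is the only authentication that the algorithm of [1] uses.

## III. Social Learning Problem

Let $\Theta$ be a set of $m$ hypotheses containing the truth $\theta^*$. In each round, agent $j$ draws a signal from a distribution $\ell_j(\cdot\mid\theta^*)$, independently across agents and rounds. Signal spaces are finite, all likelihoods are positive, and agent $j$ knows $\ell_j$.

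Each agent keeps an estimate in $\Theta$. An algorithm *learns* if, for every $\theta^*$ and every adversary, almost surely all normal agents have estimate $\theta^*$ from some time on. An algorithm whose beliefs concentrate on $\theta^*$ learns in this sense, by taking the most likely hypothesis.

**Assumption 1.** For all $\theta\ne\theta'$, at least $2F+1$ agents $j$ have $\ell_j(\cdot\mid\theta)\neq\ell_j(\cdot\mid\theta')$.

This condition is necessary even if the PS contacts everyone. If it fails, split the agents that distinguish $\theta$ from $\theta'$ into two sets of size at most $F$. Truth $\theta$ with the first set imitating $\theta'$ then looks the same as truth $\theta'$ with the second set imitating $\theta$.

## IV. Data Collection in the Presence of Byzantine Relays

We first let the PS read one bit $x_w$ from each agent $w$. The procedure will be called infinitely often, so its cost must be bounded over all calls together.

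Across calls, the PS stores *disputes*, which are edges known to have a Byzantine end. It also keeps a matching $\mathcal M$ made of some of these disputes. Both are initially empty. Let $X$ be the set of ends of $\mathcal M$. Necessarily $|\mathcal M|\le F$ and $|X|\le2F$.

**Floods.** There is one flood for each triple $(w,x,B)$ with $x\in\{0,1\}$, $B\subseteq V\setminus\{w\}$, and $|B|\le F$. It runs in $G-B$ for $T=3N2^{F+2\Delta}$ rounds.

Agent $w$ is reached at time 0 if $x_w=x$. A reached agent notifies its neighbors in the next round, and they are then reached. Notifications from $B$ are ignored. Each agent outside $B$ records its first arrival time, or $T$ if it is never reached.

The set $B$ *refutes* $(w,x)$ if it meets every stored dispute and all agents in $R_0\setminus B$ report time $T$ for the flood $(w,x,B)$.

> **Algorithm 1: Collect**
>
> 1. Run all floods in parallel. The PS asks the agents of $R_0$ for their bits and arrival times.
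> 2. For each $w\notin R_0$ in turn, the PS does the following.
>    - If some $(w,x)$ is refuted by no set, it takes $x$ as the bit of $w$.
>    - Otherwise it asks $w$ for its bit and takes the answer $x$. It then picks a set $B$ that refutes $(w,x)$ and runs Algorithm 2 on the flood $(w,x,B)$.

In the second case, a flood that $w$ claims to have started did not arrive, and the PS investigates where it stopped.

**Labels.** Asking whether an agent was reached is not enough. The adversary may release the flood just before time $T$, so that its front stops between two normal agents. The PS therefore separates early from late arrivals by a moving window.

At the start of an investigation, $w$ has label 1, the agents in $R_0\setminus B$ have label 0, and $(t_-,t_+)=(0,T-N)$. To *label* another agent outside $B$, the PS asks for its arrival time $t$. If $t_-<t<t_+$, the PS moves the nearer end of the window past $t$, setting $t_-=t+N$ or $t_+=t-N$. The label is then 1 if $t\le t_-$, and 0 otherwise. Labels do not change during the investigation.

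**Lemma 1.** *Two labeled agents in the same component of $G-(A\cup B)$ have the same label. In particular, an edge with differently labeled ends is a dispute.*

**Bisection.** A *split path* is a path in $G-B$ from an agent labeled 1 to an agent labeled 0. Let $K$ be a set of agents on a split path $P$.

To *bisect $P$ at $K$*, list in path order the ends of $P$, the agents of $K$, and their neighbors on $P$. Binary search on this list labels $O(\log(|K|+2))$ agents and finds consecutive entries $u,v$ labeled $1,0$. If they are consecutive on $P$, then $uv$ is a dispute. Otherwise the part of $P$ from $u$ to $v$ is a split path that avoids $K$.

> **Algorithm 2: Investigate**
>
> 1. Take a path $P$ from $w$ to $R_0\setminus B$ in $G-B$, which exists by (1). Bisect it at $X\cap P$. If this yields a dispute, store it and stop.
> 2. Let $H=G-(B\cup X)$, and let $a$ be the largest number of vertex-disjoint split paths in $H$. A *separator* is a set of agents of $H$ that meets all split paths in $H$. By Menger's theorem, its minimum size is $a$. While $a\le F/2$:
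>    - Take $P$ from a family of $a$ disjoint split paths in $H$. Bisect it at the set $K$ of its agents that lie in some minimum separator.
>    - If this yields a dispute, store it, add it to $\mathcal M$, and stop. Otherwise recompute $a$.
> 3. Fix $a>F/2$ disjoint split paths in $H$. Give each function $h:V\to\{0,1\}$ the weight $\pi(h)$ from Lemma 3 below. For each path, repeat:
>    - Let $g(v)$ be the label of $v$ if it has one, and the weighted majority of the values $h(v)$ otherwise. Choose an edge $uv$ of the path with $g(u)\ne g(v)$, and label both ends.
>    - If the labels differ, store $uv$, add it to $\mathcal M$, and go to the next path.
>    - Otherwise one end has a label different from its value of $g$. Halve the weight of every $h$ that disagrees with the label at that end.

Step 1 tests agents already under suspicion. Step 2 handles narrow cuts. It is cheap because, by (1), narrow cuts have few possible positions.

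**Lemma 2.** *In Step 2, $|K|\le6F\Delta+2$.*

Step 3 handles wide cuts with the weighted majority algorithm [12]. It adds more than $F/2$ edges to $\mathcal M$, so it runs at most once in the whole execution. Its cost is controlled by the next lemma, in which the exponent of $N$ does not depend on $F$.

**Lemma 3.** *There is a probability distribution $\pi$ on functions $h:V\to\{0,1\}$ with the following property. Let $|Y|\le2F$, and let $\sigma:V\setminus Y\to\{0,1\}$ be constant on each component of $G-Y$ and zero on $R_0\setminus Y$. Then $h$ agrees with $\sigma$ on $V\setminus Y$ with probability at least*

$$p_*=\big(e(\Delta+1)\big)^{-2F}\,(N+1)^{-8}\,(16F\Delta+2)^{-(2F+1)}\,4^{-\Delta}.$$

**Theorem 1.** *In every call of Algorithm 1, the PS obtains the correct bit of every normal agent. Over all calls together, it contacts at most $\tau_F+O(\Delta+\log N+F^2\log2F)$ distinct agents.*

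The proofs are in Appendix A.

## V. Non-Bayesian Learning: Few Representatives

It remains to send the conclusion of the PS back to the agents. Since the PS can now check what every agent received, one tree suffices. The PS only has to repair the tree below Byzantine agents, so the tree should have small degree.

Let $G^+$ be $G$ with an extra vertex $\rho$ joined to all of $R_0$.

**Lemma 4.** *$G^+$ has a spanning tree, rooted at $\rho$, in which every agent has at most $\lceil\Delta/(F+1)\rceil+2$ children.*

Fix such a tree, and let $p(v)$ be the parent of $v$. The PS keeps an estimate $\hat\theta$, initially arbitrary. Each step below takes a bounded number of rounds, so the epochs can follow a fixed schedule.

> **Algorithm 3: Learning with Adaptive Representatives.** In each epoch:
>
> 1. Let $R'$ consist of $R_0$ and all agents contacted so far. The PS sends $\hat\theta$ to $R'$, and these agents adopt it. Then, in round $d=1,\dots,N$, each agent outside $R'$ at depth $d$ adopts the estimate of its parent.
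> 2. Using Algorithm 1 bit by bit, each agent $j$ reports its estimate and the set $\Theta_j$ of hypotheses that maximize the likelihood of its signals so far.
> 3. Put $y_v=\hat\theta$ for $v\in R'$, and let $y_v$ be the reported estimate otherwise. The PS contacts each $v\notin R'$ with $y_v\ne y_{p(v)}$.
> 4. The PS sets $\hat\theta$ to a hypothesis that lies in the most reported sets $\Theta_j$.

**Theorem 2.** *Suppose that Assumption 1 holds. Then Algorithm 3 learns. There is an absolute constant $C$ such that, in every execution,*

$$|R|\le\tau_F+C\big(\Delta+\log N+F^2\log2F\big).$$

The proof is in Appendix B.

**Remark 1.** The overhead is paid once for the whole system, however many sub-networks it has. No sub-network has to reach Byzantine consensus or identify $\theta^*$ on its own. If links drop packets but work at least once in every $B_0$ rounds, as in [1], the theorem still holds when each message is repeated $B_0$ times.

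**Remark 2.** We minimize only the number of representatives. A call of Algorithm 1 runs $O(N^{F+1})$ floods for $3N2^{F+2\Delta}$ rounds, which is polynomial in $N$ for fixed $F$ and $\Delta$. Unlike [1], we assume bidirectional links and a known topology.

## VI. Non-Bayesian Learning: Lower Bounds

The following bounds hold for randomized algorithms with unlimited local communication and full knowledge of all likelihoods. Call an algorithm *oblivious* if the PS contacts only agents in a set $\bar R$, possibly random, that is drawn before the execution.

**Theorem 3.** *Let $G$ be any network with $N\ge2F+1$. Each statement holds for some signal structure satisfying Assumption 1.*

*(a) For every algorithm that learns, there is a truth $\theta^*$ under which $|R|\ge\tau_F-2F-1$ almost surely, even without Byzantine agents.*

*(b) Every oblivious algorithm that learns has $|\bar R|\ge\tau_{2F}-2F-1$ almost surely.*

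For $L\ge5$, the *layered ring* has $L$ layers of $F$ agents arranged in a cycle, with every agent joined to all agents of the two adjacent layers. It has degree $2F$. Both this ring and the complete bipartite graph $K_{2F,\Delta}$ with $\Delta\ge2F$ are $2F$-connected, so both have $\tau_F=F+1$.

**Theorem 4.** *On each of these networks there is a signal structure with two hypotheses, satisfying Assumption 1, such that every algorithm that learns has, for some truth and some adversary,*

*(a) $\mathbb E|R|\ge(\Delta-1)/2$ on $K_{2F,\Delta}$;*

*(b) $\mathbb E|R|\ge\frac12\log\frac{L-3}{2}$ on the layered ring.*

The proofs are in Appendix C.

**Remark 3.** For fixed $F$, the layered ring needs $\Theta(\log N)$ adaptive representatives, but at least $N-2F-1$ oblivious ones. More generally, let $2F\le\Delta\le N-2F$, and consider $(F+1)$-connected networks with at most $N$ agents and degree at most $\Delta$. By Theorems 2 and 4, their worst-case cost is $\Theta(\Delta+\log N)$, with absolute constants, whenever $\Delta+\log N\ge F^2\log2F$. We do not know the optimal dependence on $F$ below this range.

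## Appendix A: Data Collection

### A. Proof of Lemma 1

The arrival times of two normal neighbors outside $B$ differ by at most 1. Within a component of $G-(A\cup B)$, they therefore differ by at most $N-1$.

We count the moves of the window. Each Byzantine agent causes at most one. Each component causes at most one, because afterwards all its times lie outside the window. A component that meets $R_0$ causes none, because its times exceed $T-N$. By (2), there are at most $F+2\Delta$ moves.

A move changes the width $W=t_+-t_-$ to at least $W/2-N$, so it at most halves $W+2N$. Initially $W+2N\ge3N2^{F+2\Delta}$. Hence $W\ge N$ throughout.

A normal agent labeled 1 has time at most the final $t_-$. This includes $w$, whose time is 0 if it is normal. A normal agent labeled 0 has time at least the final $t_+$. Two such agents have times at least $N$ apart, so they lie in different components. ∎

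### B. Proof of Lemma 2

A *separation* is a partition $(I,Y,J)$ of the agents of $H$ such that no edge joins $I$ to $J$, no agent of $I$ has label 0, and no agent of $J$ has label 1. Then $Y$ is a separator, so $|Y|\ge a$. Call the separation *minimum* if $|Y|=a$. Every minimum separator $Y$ arises in this way: let $I$ be the union of the components of $H-Y$ that contain a label 1.

A minimum separation has exactly one agent of $Y$ on each of the $a$ disjoint paths. The agents of $P$ before that agent lie in $I$, and those after it lie in $J$.

Given two minimum separations, the pairs $(I\cup I',J\cap J')$ and $(I\cap I',J\cup J')$ also determine separations. Their middle parts have total size $2a$, so both are minimum.

Let $c_1,\dots,c_r$ be the agents of $K$ in path order. Choose minimum separations $(I_i,Y_i,J_i)$ with $c_i\in Y_i$. Replace $I_i$ by $I_1\cup\dots\cup I_i$ and $J_i$ by $J_1\cap\dots\cap J_i$. The separations remain minimum and are now nested. We still have $c_i\in Y_i$, since $c_i$ belonged to $J_j$ for every $j<i$.

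For $1<i<r$, put $U_i=J_{i-1}\cap I_{i+1}$. This set contains $c_i$. It avoids $R_0$, whose agents in $H$ have label 0. Its outside neighbors in $H$ lie in $Y_{i-1}\cup Y_{i+1}$, so there are at most $2a\le F$ of them. By (1), some agent of $U_i$ has a neighbor in $B\cup X$.

By nesting, the sets $U_2,U_4,\dots$ are disjoint. The set $B\cup X$ has at most $3F\Delta$ neighbors. Thus $\lfloor(r-1)/2\rfloor\le3F\Delta$. ∎

### C. Proof of Lemma 3

We sample $h$ by a procedure that does not depend on $(Y,\sigma)$. Its second stage adapts random contraction [13], in the hypergraph form of [14]. The first stage turns vertex cuts into hypergraph cuts. The last two stages avoid the factor exponential in the hyperedge size that appears in [14].

Put $\sigma(\rho)=0$. Then $\sigma$ is constant on each component of $G^+-Y$. By (1), $G^+$ is connected.

**Stage 1: coloring.** Color each agent blue independently with probability $1/(\Delta+1)$. Color the others, and $\rho$, red. Recolor red every blue component with more than $2F$ agents. Call the blue components *blocks* and the red components of $G^+$ *clusters*.

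With probability at least

$$(\Delta+1)^{-2F}(1+1/\Delta)^{-2F\Delta}\ge\big(e(\Delta+1)\big)^{-2F},$$

all of $Y$ is initially blue and all of $\partial Y$ is red. Condition on such a coloring. Then $Y$ is a union of blocks. Call these blocks *bad* and the others *good*.

**Stage 2: contraction.** Let $n$ be the current number of clusters, and put $n_0=16F\Delta+2$. Let $s(Q)+1$ be the number of clusters adjacent to a block $Q$, so that $0\le s(Q)\le2F\Delta$. Call $Q$ *active* if $s(Q)\ge1$. While $n>n_0$, choose an active block $Q$ with probability proportional to $|Q|$ and color it red. This lowers $n$ by $s(Q)$.

Take a cluster not containing $\rho$, and let $U$ be its union with the adjacent inactive blocks. Then $U$ avoids $R_0$, because every agent of $R_0$ is adjacent to $\rho$. Moreover, $\partial U$ lies in the active blocks adjacent to the cluster. By (1), these blocks have total size at least $F$. Summing over the $n-1$ such clusters and using $s+1\le2s$ for active blocks gives

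$$\sum_{Q\text{ active}}|Q|\,s(Q)\ge F(n-1)/2.$$

Bad blocks contribute at most $4F^2\Delta$ to this sum. For $n>n_0$, good blocks therefore contribute at least $Fn/4$.

We claim that, starting from $n$ clusters, no bad block is chosen with probability at least $n^{-8}$. This is clear for $n\le n_0$. Otherwise let $W$ be the total size of the active blocks. By induction, the probability is at least

$$\sum_{Q\text{ good, active}}\frac{|Q|}{W}\big(n-s(Q)\big)^{-8}
\ge\frac{n^{-8}}{W}\sum_{Q\text{ good, active}}|Q|\Big(1+\frac{8s(Q)}n\Big)
\ge\frac{n^{-8}}{W}(W-2F+2F).$$

This proves the claim. Initially $n\le N+1$, so this stage succeeds with probability at least $(N+1)^{-8}$.

**Stage 3: deletion.** Start with $D=\emptyset$. Consider the blocks outside $D$ in a fixed order. Keep a block if it joins clusters that the previously kept blocks have not yet connected. At most $n_0-1$ blocks are kept. Any two clusters that are connected in $G^+-D$ are connected through clusters and kept blocks.

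Now make one random choice. Each kept block is chosen with probability $1/n_0$, in which case we add it to $D$ and repeat the step. With the remaining probability, which is at least $1/n_0$, we stop.

Call a choice correct if it adds a bad block when some bad block is kept, and stops when none is. There are at most $2F$ bad blocks. All choices are therefore correct with probability at least $n_0^{-(2F+1)}$.

In that case $D\subseteq Y$. In each component of $G^+-D$, the clusters are connected through good blocks, and every good block is adjacent to a cluster. So $\sigma$ is constant on the part of each component outside $Y$.

**Stage 4: guessing.** Set $h=0$ on $D$ and on the component of $G^+-D$ that contains $\rho$. Give every other component an independent fair bit. By (2), there are fewer than $2\Delta$ of them. Thus $h$ agrees with $\sigma$ outside $Y$ with probability at least $4^{-\Delta}$.

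Multiplying the four bounds gives $p_*$. ∎

### D. Proof of Theorem 1

**Correctness.** Let $w\notin R_0$ be normal. No normal agent is reached in the flood $(w,1-x_w,A)$. By Lemma 1, $A$ meets every stored dispute. Hence $A$ refutes $(w,1-x_w)$, and the PS obtains $x_w$ in either branch. The agents of $R_0$ are asked directly.

**Bounding Step 2.** When Step 2 begins, Step 1 has produced a split path that avoids $X$, so $a\ge1$. Suppose that a bisection in Step 2 yields no dispute. It then produces a split path inside $P$ that avoids $K$, and no former minimum separator meets this path. Every separator for the new labels is also a separator for the old ones. Hence $a$ increases.

One run of Step 2 thus has at most $F/2$ bisections. By Lemma 2, it labels $O(F\log(2F\Delta))$ agents.

**Bounding Step 3.** Every repetition that finds no dispute labels a new agent, so Step 3 terminates. Put $Y=A\cup B$. By Lemma 1, the final labels of normal agents extend to a function $\sigma$ as in Lemma 3.

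The functions that agree with $\sigma$ outside $Y$ have initial weight at least $p_*$. Their weights are halved only at Byzantine agents, hence at most $F$ times. Each halving step corrects the weighted majority at a newly labeled agent, so it multiplies the total weight by at most $3/4$. After $q$ such steps,

$$(3/4)^q\ge2^{-F}p_*.$$

Also $a\le F$, since each split path contains a Byzantine agent. Step 3 therefore labels at most

$$2(q+a)=O\big(\Delta+\log N+F\log(2F\Delta)\big)$$

agents.

**Counting investigations.** Every investigation stores at least one dispute. The disputes it stores are vertex-disjoint and avoid $B$. They are new, because $B$ meets all earlier ones.

An agent in $F+1$ stored disputes belongs to every later refuting set, so it enters no further dispute. Since each dispute has a Byzantine end, there are at most $F(F+1)$ investigations. Each contacts $w$ and labels $O(\log2F)$ agents in Step 1.

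An investigation that passes Step 1 adds disjoint edges of $H$ to $\mathcal M$, which remains a matching. So Step 2 is entered at most $F$ times, and Step 3 at most once.

In total, the PS contacts $O(\Delta+\log N+F^2\log(2F\Delta))$ agents outside $R_0$. The theorem follows from

$$F^2\log(2F\Delta)=F^2\log(2F^3)+F^2\log(\Delta/F^2)\le3F^2\log2F+\Delta.\qquad∎$$

## Appendix B: Learning with Few Representatives

### A. Proof of Lemma 4

We use the following theorem of Bansal, Khandekar, and Nagarajan [15]. Consider a digraph with root $\rho$ and integer bounds $b_v$. Suppose that its arcs have weights in $[0,1]$ such that weight at least 1 enters every nonempty vertex set not containing $\rho$, and weight at most $b_v$ leaves every vertex $v$. Then it has a spanning arborescence rooted at $\rho$ with out-degrees at most $b_v+2$.

Give weight 1 to an arc from $\rho$ to each agent of $R_0$. Give weight $1/(F+1)$ to both orientations of each edge of $G$. By (1), the hypothesis holds with $b_\rho=N$ and $b_v=\lceil\Delta/(F+1)\rceil$ for $v\in V$. ∎

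### B. Proof of Theorem 2

**Cost.** Suppose that $v\notin R'$ and that $v$ and $p(v)$ are both normal. They hold the same estimate, so $y_v=y_{p(v)}$ by Theorem 1. Step 3 of Algorithm 3 therefore contacts only Byzantine agents and their children. By Lemma 4, these number at most

$$F\big(\lceil\Delta/(F+1)\rceil+3\big)\le\Delta+4F.$$

All other representatives are counted by Theorem 1.

**Convergence at the PS.** By the strong law of large numbers, almost surely every normal agent $j$ eventually has

$$\Theta_j=\{\theta:\ell_j(\cdot\mid\theta)=\ell_j(\cdot\mid\theta^*)\}.$$

From then on, $\theta^*$ is missing from at most $F$ reported sets. By Assumption 1, every other hypothesis is missing from at least $F+1$. Hence $\hat\theta=\theta^*$ eventually.

**Convergence at the agents.** Only finitely many epochs create a new representative. In any other epoch, $y_v=y_{p(v)}$ for all $v\notin R'$. Induction on depth gives $y_v=\hat\theta$ for all $v$. For a normal agent, $y_v$ is its actual estimate. ∎

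## Appendix C: Lower Bounds

In every signal structure below, a set $S$ of at least $2F+1$ agents distinguishes all pairs of hypotheses. The signal distributions of the other agents do not depend on the hypothesis. Assumption 1 then holds. We begin with a version of the indistinguishability argument of [4].

**Lemma 5.** *Let $\Theta=\{\theta_0,\theta_1\}$ and $|Y|\le2F$. Let $U_1,\dots,U_c$ be disjoint nonempty sets that avoid $S\cup Y$ and satisfy $\partial U_i\subseteq Y$. Every algorithm that learns has two coupled executions in which, almost surely, each $U_i$ contains a representative of at least one execution.*

*Proof.* Partition $Y$ into sets $A_0,A_1$ of size at most $F$. In execution $b$, the truth is $\theta_b$ and the Byzantine set is $A_b$. The agents of $U=\bigcup_iU_i$ have the same signals and coin flips in both executions. All other randomness is independent.

In execution $b$, each agent of $A_b$ sends to $U$ what it sends as a normal agent in execution $1-b$, and is otherwise silent. This is a valid strategy: the adversary sees all messages and the randomness of $U$, so it can simulate the other execution round by round.

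Each $U_i$ then receives the same messages from $Y$ in both executions. If neither PS contacts $U_i$, its agents have the same estimates in both at all times. These estimates cannot converge to both $\theta_0$ and $\theta_1$. ∎

### A. Proof of Theorem 3

Take $|S|=2F+1$.

**(a)** Take $m=2^N$. Let $U$ be nonempty, with $U\cap S=\emptyset$ and $|\partial U|\le F$. Say that $\theta$ *skips* $U$ if, in the fault-free execution with truth $\theta$, there is positive probability that $U$ is never contacted.

Suppose that distinct hypotheses $\theta,\theta'$ both skip $U$. Consider independent fault-free executions $\mathcal E,\mathcal E'$ with these truths. We build an execution with truth $\theta$ and Byzantine set $\partial U$.

The real PS and the agents outside $U\cup\partial U$ play their roles in $\mathcal E$. The agents of $U$ play their roles in $\mathcal E'$. The adversary simulates every other role in both executions. It can do so as long as neither PS contacts $U$.

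With positive probability this never happens. The normal agents of $U$ then converge to $\theta'$, a contradiction.

So each $U$ is skipped by at most one hypothesis. There are fewer than $2^N$ such sets, so some $\theta^*$ skips none. Under this truth, $R\cup S$ is almost surely an $F$-anchor set.

**(b)** Take $m=2$, and condition on any value of $\bar R$ that has positive probability. The resulting algorithm still learns. Apply Lemma 5 to any nonempty $U$ that avoids $S$ and has $|\partial U|\le2F$, with $Y=\partial U$. It shows that $\bar R$ meets $U$. Hence $\bar R\cup S$ is a $2F$-anchor set. ∎

### B. Proof of Theorem 4

**(a)** Let $Y$ be the side with $2F$ agents, and let $S$ consist of $Y$ and one more agent. Apply Lemma 5 to the remaining $\Delta-1$ singletons. The two executions together have at least $\Delta-1$ representatives, so one of them has expected cost at least $(\Delta-1)/2$.

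**(b)** We use a covering argument in the style of [16], in which the position of the faults is hidden from two servers at once.

Index the layers by $\mathbb Z_L$. Let $S$ consist of layers $-2,-1,0$, and put $n=L-3$. Form a doubled ring with positions $\mathbb Z_{2L}$, where position $i$ holds a copy of layer $i\bmod L$. Every copy follows the algorithm with independent randomness. Positions $-2,-1,0$ draw signals under $\theta_0$, and positions $L-2,L-1,L$ draw them under $\theta_1$.

For $x\in\{1,\dots,n\}$, attach two copies of the PS. Server 0 reaches the agents through their copies at positions $x-L,\dots,x-1$. Server 1 reaches them at positions $x,\dots,x+L-1$.

Server 0 and positions $x-L+1,\dots,x-1$ form a valid execution on the original ring with truth $\theta_0$. In it, layer $x$ is Byzantine and simulates the rest of the doubled system. Likewise, server 1 and positions $x+1,\dots,x+L-1$ form a valid execution with truth $\theta_1$. Hence, almost surely, for every $y\in\{1,\dots,n\}$,

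$$\text{position }y\text{ converges to }\theta_0\text{ if }y<x,\text{ and to }\theta_1\text{ if }y>x.\tag{3}$$

Use the same randomness for all $x$, and fix an outcome for which (3) holds for all $x$. The run depends on $x$ only when a server contacts a layer $y\in\{1,\dots,n\}$. Which copy it reaches is determined by whether $y<x$.

The runs thus form a binary decision tree of depth at most $n$. It has one test each time such a layer is first contacted by either server. Values of $x$ that reach the same leaf give identical runs.

Distinct odd values $x<x'$ reach different leaves, because by (3) position $x+1$ has different limits in their runs. By Kraft's inequality and convexity, the average depth over the $\lceil n/2\rceil$ odd values is at least $\log(n/2)$.

The depth is at most the total number of representatives of the two servers. Taking expectations, for some odd $x$ one of the two executions has

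$$\mathbb E|R|\ge\tfrac12\log\tfrac n2.\qquad∎$$
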